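# Exponential Separations in Both Directions between PCG and MINRES for an Interior Point–Proximal Method of Multipliers, in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Summary

Bergamaschi, Gondzio, Martínez, Pearson and Pougkakiotis use one sparsified matrix to precondition two solvers within a regularized interior point method: conjugate gradients (PCG) for the normal equations, and MINRES for the augmented system. They expect PCG to be faster, and leave the relation between the two iteration counts open. We show that either method can be exponentially faster than the other. All results concern exact arithmetic, worst-case right-hand sides, and a zero or diagonal Hessian.

There are sparse linear programs on which PCG terminates in $k$ steps, while MINRES needs $\Omega(3^k)$ steps to halve its residual. There are others on which MINRES terminates in $k$ steps, while PCG needs $\Omega(2^{k/2})$ steps to halve its error. Both bounds are optimal up to a factor $O(k)$. If the preconditioned normal equations have spectrum in $[1,\beta]$, then either method can terminate in $O(\log^3\beta)$ steps while the other needs $\Omega(\sqrt\beta)$, and the order $\log^3\beta$ is optimal.

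## 1 Introduction

This paper concerns the Newton systems that arise from the problem

$$\min_x\ \Big(c^Tx+\tfrac12x^TQx\Big),\quad\text{s.t. } Ax=b,\ x\ge0, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $m\le n$, and $Q\succeq0$ is diagonal. This covers linear programming (LP) and separable convex quadratic programming. The interior point–proximal method of multipliers (IP–PMM) obtains each search direction from a regularized augmented system, or equivalently from its normal equations.

Bergamaschi et al. [1] precondition the normal equations by dropping the columns of $A$ that carry small weights. They use the same matrix as the second block of a block-diagonal preconditioner for MINRES. Their eigenvalue bounds lead them to prefer PCG for (1.1), and on the Netlib collection MINRES takes about 2.9 times as many iterations. Noting that the two methods minimize different norms, they leave open how many iterations MINRES needs to match PCG. Their code allows it three times as many [1, Section 5].

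Earlier theory suggests a factor of two. This factor is known for saddle-point systems with a zero (2,2) block [2], and for preconditioners made of the diagonal blocks of the matrix [3,4]. Neither case covers a preconditioner that combines regularization with partial dropping.

The closest work is that of Southworth and Olivier [5]. They prove that, when the (2,2) block is nonzero, an exact Schur complement does not give termination in a fixed number of steps. They also report experiments in which block-diagonal preconditioning ranges from as fast as block-triangular preconditioning to about ten times slower. In the present setting, however, an exact Schur complement still lets MINRES reach any fixed tolerance in $O(1)$ steps. We know of no earlier exponential separation at a fixed tolerance, in either direction.

We construct such separations and prove nearly matching upper bounds. Suppose that one method terminates within $k$ steps for every right-hand side. The table gives the largest number of steps that the other can need to reach a relative tolerance $\varepsilon\le1/2$, omitting absolute constants and a factor $\log(1/\varepsilon)$.

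| Method that terminates | Lower bound (LP examples) | Upper bound (all instances of (1.1)) |
|---|---|---|
| PCG, $k\ge7$ | $3^k$ | $k\,3^k$ |
| MINRES, $k\ge7$ | $2^{k/2}$ | $k\,2^{k/2}$ |
| Either, $k\ge C_0\log^2\beta$ | $\sqrt\beta\,e^{-C_0\log^3\beta/k}$ | $\sqrt\beta\,e^{-c_0\log^3\beta/k}$ |

In the last row, the preconditioned normal equations have spectrum in $[1,\beta]$ with $\beta\ge e^4$, and $c_0,C_0>0$ are absolute constants. The empirical factor of three therefore cannot be turned into a guarantee, even if it is replaced by a polynomial relation. Nor can PCG be guaranteed to be the faster method.

The examples keep the spectrum seen by one method fixed, while the spectrum seen by the other fills short intervals. Residual polynomials on short intervals also appear in Greenbaum's model of finite precision CG [6]. Musco, Musco and Sidford [7] showed that $O(\log^2\kappa)$ such intervals can force degree $\Omega(\kappa^{1/5})$ at condition number $\kappa$, and our geometrically spaced intervals follow their idea. We estimate degrees by the potential-theoretic method surveyed in [8].

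Section 2 recalls the two solvers, and Section 3 relates their spectra. The examples are constructed in Section 4, the upper bounds are proved in Section 5, and Section 6 concludes.

**Notation:** Superscripts denote components of vectors and matrices, and $\Lambda(M)$ is the set of distinct eigenvalues of $M$. A *residual polynomial* is a real polynomial $p$ with $p(0)=1$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. Logarithms are natural, and $0<\varepsilon\le1/2$ throughout.

## 2 Algorithmic Framework

Let $(x,y,z)$ be an iterate with $x,z>0$, and put $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. Let $\mu>0$ be the barrier parameter, and let $\rho,\delta>0$ be the regularization parameters. With $G=(Q+X^{-1}Z+\rho I)^{-1}$, the augmented system is

$$M_{AS}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}f_1\\ f_2\end{bmatrix},\qquad M_{AS}=\begin{bmatrix}-G^{-1}&A^T\\ A&\delta I\end{bmatrix}.$$

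When the proximal estimates equal the current iterate, the right-hand side is

$$f_1=c+Qx-A^Ty-\sigma\mu X^{-1}\mathbf 1,\qquad f_2=b-Ax, \tag{2.1}$$

where $\sigma\in(0,1)$ is the centering parameter. The normal equations are $M_{NE}\Delta y=f_2+AGf_1$, with $M_{NE}=AGA^T+\delta I$.

Let $E$ be obtained from $G$ by setting to zero the diagonal entries below $C_E\min\{\mu,1\}$, where $C_E>0$ is a parameter. The preconditioners of [1] are

$$P_{NE}=AEA^T+\delta I,\qquad P_{AS}=\operatorname{diag}(G^{-1},P_{NE}).$$

We call these data an *instance*, and we define

$$S=P_{NE}^{-1/2}M_{NE}P_{NE}^{-1/2},\qquad K=P_{AS}^{-1/2}M_{AS}P_{AS}^{-1/2},\qquad D=I-\delta P_{NE}^{-1}.$$

Then $S\succeq I$ and $0\preceq D\prec I$.

For a compact set $\Sigma\subset\mathbb R\setminus\{0\}$, let $e_t(\Sigma)$ be the minimum of $\max_\Sigma|p|$ over residual polynomials of degree at most $t$. Let $N(\Sigma,\varepsilon)$ be the least $t$ with $e_t(\Sigma)\le\varepsilon$, and put

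$$N_{CG}(\varepsilon)=N(\Lambda(S),\varepsilon),\qquad N_{MR}(\varepsilon)=N(\Lambda(K),\varepsilon).$$

For symmetric matrices the polynomial bound $e_t$ is attained by some right-hand side [9,10]. These are therefore exactly the worst-case iteration counts from a zero initial guess. Each method is measured in the norm it minimizes: the $M_{NE}$-norm of the error for PCG, and the $P_{AS}^{-1}$-norm of the residual for MINRES.

The worst-case numbers of steps to exact termination are

$$k_{CG}=|\Lambda(S)|,\qquad k_{MR}=|\Lambda(K)|.$$

These do not depend on a choice of norm.

## 3 Spectral Analysis

### 3.1 Reduction to a quadratic eigenvalue problem

Let $1\le\theta_1\le\dots\le\theta_m$ be the square roots of the eigenvalues of $S$, and set

$$H=\begin{bmatrix}0&S^{1/2}\\ S^{1/2}&-D\end{bmatrix}.$$

**Lemma 3.1.** *We have*

$$\det(\lambda I-K)=(\lambda+1)^{n-m}\det(\lambda^2I+\lambda D-S)=(\lambda+1)^{n-m}\det(\lambda I-H). \tag{3.1}$$

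*The eigenvalues of $H$ can be listed as $\lambda_i^+$ and $-\lambda_i^-$ for $i=1,\dots,m$, where both sequences $\lambda_i^\pm$ are nondecreasing and*

$$\theta_i-1<\lambda_i^+\le\theta_i\le\lambda_i^-<\theta_i+1. \tag{3.2}$$

*If $S\preceq\beta I$ and $\varphi=(1+\sqrt5)/2$, then $\Lambda(K)\subset[-\sqrt\beta-1,-1]\cup[1/\varphi,\sqrt\beta]$.*

*Proof.* With $R=P_{NE}^{-1/2}AG^{1/2}$, we have

$$K=\begin{bmatrix}-I&R^T\\ R&I-D\end{bmatrix},\qquad RR^T=S-I+D.$$

Taking Schur complements in $\lambda I-K$ and $\lambda I-H$ gives (3.1). The matrix $H+\operatorname{diag}(0,D)$ has eigenvalues $\pm\theta_i$, so Weyl's inequalities give (3.2). Finally, by taking Rayleigh quotients, each eigenvalue of $H$ satisfies $\lambda^2+d\lambda-s=0$ for some $d\in[0,1)$ and $s\in[1,\beta]$. This gives the two intervals. ∎

**Remark 1.** The intervals are essentially those derived in [1, Section 3.3]. The standard Chebyshev bounds, for one interval and for two intervals of equal length, give

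$$N_{CG}(\varepsilon)\le\tfrac12\sqrt\beta\log\tfrac2\varepsilon+1,\qquad N_{MR}(\varepsilon)\le\sqrt\varphi\,(\sqrt\beta+1)\log\tfrac2\varepsilon+2. \tag{3.3}$$

The ratio of these bounds tends to $2\sqrt\varphi\approx2.54$ as $\beta\to\infty$. This says nothing about the ratio of the counts on a given instance.

**Remark 2.** If $D$ is a multiple of $I$, then (3.1) gives $2k_{CG}\le k_{MR}\le2k_{CG}+1$. This occurs when all columns are dropped, and in the unregularized case $\delta=0$. It recovers the factor of two from [2–4].

### 3.2 Pairing of isolated eigenvalues

By (3.2), the spectrum of $H$ determines each $s\in\Lambda(S)$ to within $O(\sqrt s)$. The next lemma improves this when an eigenvalue of $H$ is isolated. It is the reason why the two directions have different exponential rates.

**Lemma 3.2.** *Let $s=\theta^2\in\Lambda(S)$ with $\theta\ge3$, and let $\xi\in\{\theta,-\theta\}$. Suppose that $\alpha\in\Lambda(H)$ satisfies $|\alpha-\xi|\le1$, and that every other element of $\Lambda(H)$ is at distance at least $\Gamma>0$ from $\xi$. Then some $\alpha'\in\Lambda(H)$ satisfies*

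$$|\alpha'+\xi|\le2,\qquad \big|s-|\alpha\alpha'|\big|\le48\,\theta/\Gamma .$$

*Proof.* Let $Sv=sv$ with $\|v\|=1$, and put $u=(v,0)$. Direct multiplication gives

$$w:=(H-\alpha I)\big(H+\tfrac s\alpha I\big)u=\Big(0,\ \theta\big(\tfrac s\alpha-\alpha\big)v-\theta Dv\Big).$$

Since $|s/\alpha-\alpha|=|\xi-\alpha||\xi+\alpha|/|\alpha|\le3$, we have $\|w\|\le4\theta$. The vector $w$ is orthogonal to the eigenspace of $\alpha$. Hence $w=(H-\xi I)w_1$ for some $w_1$ with $\|w_1\|\le4\theta/\Gamma$.

Put $J=\operatorname{diag}(I,-I)$ and $\hat D=\operatorname{diag}(0,D)$. Then $Jw=-w$ and $JHJ=-H-2\hat D$, so

$$w=(H+\xi I+2\hat D)Jw_1 .$$

Let $\Pi$ be the spectral projector of $H$ for the interval $[-\xi-2,-\xi+2]$. The last identity gives $\|\Pi w\|\le4\|w_1\|\le16\theta/\Gamma$.

The unit vector $u_1=(v,-(\xi/\theta)v)/\sqrt2$ satisfies $(H+\xi I)u_1=-\hat Du_1$, which has norm at most $1/\sqrt2$. Thus $\|(I-\Pi)u_1\|\le1/(2\sqrt2)$, and

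$$\|\Pi u\|\ge u^T\Pi u_1\ge\frac1{\sqrt2}-\frac1{2\sqrt2}>\frac13 .$$

Comparing $\Pi w$ with $\Pi u$, we find an eigenvalue $\alpha'$ in the interval with $|\alpha'-\alpha|\,|\alpha'+s/\alpha|\le48\theta/\Gamma$. The numbers $\alpha$ and $\alpha'$ have opposite signs, so $|\alpha'-\alpha|\ge|\alpha|$, and the result follows. ∎

## 4 Construction of the Examples

### 4.1 Linear programs with prescribed $S$ and $D$

We call an instance a *central LP instance* if it has the following properties:

- $Q=0$, and the iterate lies on the central path.
- $\delta=\rho=\mu$, in line with the tuning recommended in [1].
- $A$ has full row rank and $\|A\|_2\le2$.
- Each column of $A$ has unit norm and at most three nonzeros.

**Lemma 4.1.** *Let $\beta\ge2$. Let $S_0,D_0$ be symmetric block-diagonal matrices with matching blocks of order at most two, such that*

$$I\preceq S_0\preceq\beta I,\qquad0\preceq D_0\preceq\tfrac12I,\qquad S_0-I+D_0\succ0. \tag{4.1}$$

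*For every $\mu\in(0,1/\beta]$ there is a central LP instance, with $m$ equal to twice the order of $S_0$, for which*

$$S=S_0\oplus I,\qquad D=D_0\oplus\tfrac{4\beta}{1+4\beta}I .$$

*Proof.* Put $T=(I-D_0)^{-1}$, and take blockwise spectral decompositions

$$T^{1/2}(S_0-I)T^{1/2}=\sum_i\alpha_iv_iv_i^T,\qquad T-I=\sum_i\gamma_iu_iu_i^T .$$

Here $0\le\alpha_i\le2(\beta-1)$ and $0\le\gamma_i\le1$. Let $\mathbf e_i$ denote the coordinate vectors. The columns of $A$, each with a weight $w^j$, are of two kinds:

1. For each $\alpha_i>0$, the two columns $\pm(v_i,0)$, with weight $\alpha_i/2$.
2. For each $i$, the four columns $(\pm\sqrt{\gamma_i}\,u_i,\ \pm2\sqrt\beta\,\mathbf e_i)/\sqrt{\gamma_i+4\beta}$, with weight $\beta+\gamma_i/4$.

These columns have unit norm and at most three nonzeros. Cross terms cancel in $AA^T$, which gives $AA^T\preceq4I$.

Set $b=0$ and $c^j=(1/w^j-\mu^2)^{1/2}>0$. Take $y=0$, $z=c$ and $x^j=\mu/c^j$. Opposite columns have equal weights, so $Ax=0$ and the iterate is central. Moreover $G^{(j,j)}=\mu/((c^j)^2+\mu^2)=\mu w^j$.

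With $C_E=\beta-1/2$, exactly the columns of the first kind are dropped. Hence

$$P_{NE}=\mu\big(T\oplus(1+4\beta)I\big),\qquad M_{NE}=\mu\big(T^{1/2}S_0T^{1/2}\oplus(1+4\beta)I\big),$$

which gives the stated $S$ and $D$. Finally, $A$ has full row rank because $RR^T=S-I+D\succ0$. ∎

**Remark 3.** Up to scaling, every vector $(f_1,f_2)$ is a Newton right-hand side for these matrices. Keep the iterate, and replace the data by $b=tf_2$ and $c=\sigma z+tf_1$. Then (2.1) equals $t(f_1,f_2)$. The new LP is feasible, since its columns span $\mathbb R^m$ and come in opposite pairs. It is bounded for small $t>0$, since then $c>0$.

### 4.2 Fixing one spectrum while moving the other

Write $\psi(\lambda)=\lambda^2+\lambda/4$. Part (a) of the next lemma moves an eigenvalue of $K$ while $S$ stays fixed. Part (b) moves an eigenvalue of $S$ while the spectrum of $K$ stays fixed.

**Lemma 4.2.** *Let $r\ge2$, $r'=r+1/16$ and $\beta\ge r'$.*

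*(a) If $\psi(\lambda)\in[r,r+\sqrt r/5]$, then $\lambda^2+d\lambda-r=0$ for some $d\in[0,1/2]$.*

*(b) For every $s\in[r,r']$ there are symmetric $2\times2$ matrices $S_0,D_0$ satisfying (4.1), with $s\in\Lambda(S_0)$ and*

$$\det(\lambda^2I+\lambda D_0-S_0)=(\psi(\lambda)-1)(\psi(\lambda)-r').$$

*Proof.* (a) The number $\lambda$ is real, and $|\lambda|\ge\sqrt r-1/8\ge4\sqrt r/5$. Take $d=1/4-(\psi(\lambda)-r)/\lambda$.

(b) Put

$$\Delta=(r'-s)\Big(1-\frac1s\Big)\in\Big[0,\frac1{16}\Big],\qquad h=\frac{\Delta}{4(s-r'/s)}\in[0,\Delta],$$

and define

$$S_0=\begin{bmatrix}r'/s&0\\0&s\end{bmatrix},\qquad D_0=\begin{bmatrix}\frac14+h&\sqrt{\Delta-h^2}\\ \sqrt{\Delta-h^2}&\frac14-h\end{bmatrix}.$$

The eigenvalues of $D_0$ are $1/4\pm\sqrt\Delta\in[0,1/2]$. The kernel of $S_0-I\succeq0$ lies in the first coordinate axis, on which $D_0$ is positive. Thus (4.1) holds.

We have $\operatorname{tr}S_0=1+r'-\Delta$ and $\det D_0=1/16-\Delta$. The determinant therefore equals

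$$\lambda^4+\tfrac12\lambda^3+(\det D_0-\operatorname{tr}S_0)\lambda^2-\big(\tfrac14\operatorname{tr}S_0+h(s-r'/s)\big)\lambda+r'$$

$$=\lambda^4+\tfrac12\lambda^3+\big(\tfrac1{16}-1-r'\big)\lambda^2-\tfrac14(1+r')\lambda+r',$$

which is the stated product. ∎

To turn these families into iteration bounds, let $\nu$ be a finite positive combination of uniform measures on nondegenerate compact intervals in $[2,\infty)$. Write $|\nu|$ for its mass, and put

$$U_\nu(\zeta)=\int\log|1-\zeta/u|\,d\nu(u).$$

We call $\nu$ *admissible* if $U_\nu\ge-1$ on $\operatorname{supp}\nu$.

**Lemma 4.3.** *Let $\nu$ be admissible, and let $r_1,\dots,r_l\in[2,\beta-1]$.*

*(a) If $\operatorname{supp}\nu\subset\bigcup_j[r_j,r_j+\sqrt{r_j}/5]$, then some central LP instance has $k_{CG}\le l+1$ and $N_{MR}(\varepsilon)\ge|\nu|\log(1/\varepsilon)$.*

*(b) If $\operatorname{supp}\nu\subset\bigcup_j[r_j,r_j+1/16]$, then some central LP instance has $k_{MR}\le2l+5$ and $N_{CG}(\varepsilon)\ge|\nu|\log(1/\varepsilon)$.*

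*In both cases $S\preceq\beta I$, and the iteration count bounded below is also at least $m/4$.*

*Proof.* In (a), let $\Sigma=\psi^{-1}(\operatorname{supp}\nu)\subset\mathbb R$ and $U=U_\nu\circ\psi$. In (b), let $\Sigma=\operatorname{supp}\nu$ and $U=U_\nu$. Put $t=\lceil|\nu|\log(1/\varepsilon)\rceil-1$.

Let $p$ be a residual polynomial of degree at most $t$. The function $\log|p|-(t/|\nu|)U$ is subharmonic on $\mathbb C\setminus\Sigma$, is bounded above near infinity, and vanishes at zero. Since $U$ is continuous, the maximum principle gives

$$0\le\log\max_\Sigma|p|+t/|\nu| .$$

Hence $e_t(\Sigma)>\varepsilon$. Apply Helly's theorem to the sets $\{p:|p(\lambda)|\le\varepsilon\}$, $\lambda\in\Sigma$, in the $t$-dimensional affine space of residual polynomials. Any $t$ of these sets have compact intersection. We obtain a subset $\Sigma'\subset\Sigma$ of at most $t+1$ points with $e_t(\Sigma')>\varepsilon$.

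For each point of $\Sigma'$, take the scalar pair $(r_j,d)$ from Lemma 4.2(a), or the matrix pair from Lemma 4.2(b). Apply Lemma 4.1 to their direct sum. The resulting instance has $m\le4(t+1)$.

In (a), we have $\Sigma'\subset\Lambda(K)$ by (3.1), and $\Lambda(S)\subset\{1,r_1,\dots,r_l\}$.

In (b), we have $\Sigma'\subset\Lambda(S)$. The blocks contribute at most $2l+2$ distinct eigenvalues to $K$. The extra summand in Lemma 4.1 contributes two more, and the only other possible eigenvalue is $-1$. ∎

### 4.3 The separations

We use the following elementary bound. If $\omega$ is the uniform probability measure on an interval of length $\ell$, then

$$\int\log|s-u|\,d\omega(u)\ge\log(\ell/2)-1\qquad\text{for all real }s. \tag{4.2}$$

**Theorem 4.4.** *For every integer $k\ge7$ and every $\varepsilon$, there is a central LP instance with*

$$k_{CG}\le k,\qquad N_{MR}(\varepsilon)\gtrsim3^k\log(1/\varepsilon),$$

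*and there is a central LP instance with*

$$k_{MR}\le k,\qquad N_{CG}(\varepsilon)\gtrsim2^{k/2}\log(1/\varepsilon).$$

*Proof.* For the first claim, let $\omega_r$ be the uniform probability measure on $[r,r+\sqrt r/5]$, and put $\gamma=1/2$. For the second, use $[r,r+1/16]$ and $\gamma=1$. By (4.2), $U_{\omega_r}\ge-\gamma\log r-O(1)$ on $\mathbb R$. Also $U_{\omega_r}\to0$ uniformly on compact sets as $r\to\infty$.

Let $\nu_1$ be a fixed small multiple of $\omega_2$ with $U_{\nu_1}>-1$ on its support. Given $\nu_j$ with this strict inequality, set

$$\nu_{j+1}=\nu_j+(1-2^{-j})\gamma^{-1}|\nu_j|\,\omega_r .$$

For large $r$, the strict inequality persists on $\operatorname{supp}\nu_j$. On the new interval,

$$U_{\nu_{j+1}}\ge2^{-j}|\nu_j|\log r-C(\nu_j),$$

where $C(\nu_j)$ does not depend on $r$. This is positive for large $r$, so the construction continues.

We have $|\nu_{j+1}|\ge(1-2^{-j})(1+1/\gamma)|\nu_j|$, and $\prod_{j\ge1}(1-2^{-j})>0$. Hence $|\nu_l|\gtrsim(1+1/\gamma)^l$. Apply Lemma 4.3 with $\beta$ sufficiently large, taking $l=k-1$ and $l=\lfloor(k-5)/2\rfloor$, respectively. ∎

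These examples are very ill-conditioned. The next theorem controls the condition number.

**Theorem 4.5.** *Let $\beta\ge e^4$ and $1/\log\beta\le\eta\le1/4$. For every $\varepsilon$, there is a central LP instance with $S\preceq\beta I$ and*

$$k_{CG}\lesssim\eta^{-1}\log^2\beta,\qquad N_{MR}(\varepsilon)\gtrsim\beta^{1/2-\eta}\log(1/\varepsilon).$$

*There is also such an instance with the roles of PCG and MINRES exchanged.*

*Proof.* Put $L=\log\beta$, $a=1/2-\eta$ and $h=c_1\eta/L$. Here $c_1\le1$ is a small absolute constant, so $h\le1/16$. We start from the classical integral

$$\int_0^\infty\log|1-s/u|\,d(u^a)=\pi\cot(\pi a)\,s^a\ge\pi^2\eta s^a,\qquad s>0. \tag{4.3}$$

Let $u_j=2e^{jh}$ for $j\in\mathbb Z$. Define $\tilde\nu$ by taking the $d(u^a)$-mass of each cell $[u_j,u_{j+1}]$ and spreading it uniformly over the subinterval $I_j=[u_j,u_j(1+h/\beta)]$. The mass of a cell is at most $hu^a$ for every $u$ in that cell.

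We first show that $U_{\tilde\nu}(s)\ge0$ for all $s>0$. Put $F(u)=\log|1-s/u|$. Redistributing the mass of a cell changes the integral of $F$ by at most that mass times $\int_{\rm cell}|F'|$. Over all cells other than the one containing $s$ and its two neighbors, the total change is at most

$$h\int_{|\log(u/s)|\ge h}\frac{s\,u^{a-1}}{|u-s|}\,du\lesssim hs^a\log(1/h).$$

On the three remaining cells $F\le0$, and by (4.2) their new contribution is at least $-O(hs^a\log(\beta/h))$. Since $1/h\le L^2/c_1$, we have

$$h\log(\beta/h)\le c_1\eta\big(2+\log(1/c_1)\big).$$

For small $c_1$, the right-hand side of (4.3) exceeds both errors. Thus $U_{\tilde\nu}(s)\ge0$.

Next we truncate $\tilde\nu$. Let $l$ be the least index with $u_l>\beta/2$, and let $\omega$ be the uniform probability measure on $[2,33/16]$. Put

$$\nu'=\tilde\nu|_{I_0\cup\dots\cup I_{l-1}}+2^a\omega .$$

Let $s\in\operatorname{supp}\nu'\subset[2,u_l]$. The deleted cells with $j\ge l$ contributed a nonpositive amount to $U_{\tilde\nu}(s)$. Those with $j<0$ contributed at most

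$$\int_{u<2}\log(s/u)\,d\tilde\nu(u)\le2^a\log s+O(1).$$

The added term contributes at least $2^a\log s-O(1)$. Hence $U_{\nu'}\ge-O(1)$ on $\operatorname{supp}\nu'$, and a fixed multiple of $\nu'$ is admissible.

The mass of $\nu'$ is $u_l^a\ge(\beta/2)^a$. Its support lies in the $l\lesssim L^2/\eta$ intervals $[u_j,u_j+1/16]$, $0\le j<l$. Both parts of Lemma 4.3 now apply. ∎

**Remark 4.** For $\eta=1/\log\beta$, one method terminates in $O(\log^3\beta)$ steps, while the other attains its bound in (3.3) up to a constant. Taking $\eta$ to be the larger of $1/\log\beta$ and a suitable multiple of $\log^2\beta/k$ gives the last lower bound in the table of Section 1.

**Remark 5.** The BFGS-like update with $p$ vectors in [1, Section 3.2] does not help the slower method. It changes the inverse preconditioner by a matrix of rank at most $2p$. On a direct sum of $2p+1$ copies of an example, every eigenvalue of the preconditioned matrix survives such a change.

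**Remark 6.** Consider the block-triangular preconditioner

$$P_T=\begin{bmatrix}-G^{-1}&A^T\\0&P_{NE}\end{bmatrix},\qquad\text{for which}\qquad M_{AS}P_T^{-1}=\begin{bmatrix}I&0\\-AG&M_{NE}P_{NE}^{-1}\end{bmatrix}.$$

On right-hand sides $(0,f_2)$, right-preconditioned GMRES in the $P_{AS}^{-1}$-norm reduces to the minimal residual method for $S$. Its worst-case count is therefore at least $N_{CG}(\varepsilon)$. By Theorem 4.4, block-diagonal MINRES can be exponentially faster than block-triangular GMRES built from the same blocks.

## 5 Sharpness Results

The results of this section hold for every instance defined in Section 2. The first two use Chebyshev acceleration. Suppose that a residual polynomial $\Phi$ satisfies $|\Phi|\le1-1/(16\tau)$ on $\Sigma$, where $\tau\ge1$. Then $1-\Phi$ vanishes at zero and maps $\Sigma$ into $[1/(16\tau),2]$. Composing it with a Chebyshev residual polynomial for that interval gives

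$$N(\Sigma,\varepsilon)\lesssim\sqrt\tau\,\deg(\Phi)\log(1/\varepsilon). \tag{5.1}$$

### 5.1 The base 3

This bound also holds when the faster method only halves its error or residual.

**Theorem 5.1.** *Let $k\ge1$ be an integer.*

*(a) Suppose that $k_{CG}\le k$, or that $N_{CG}(1/2)\le k$ and $\lambda_{\min}(S)\le4$. Then $N_{MR}(\varepsilon)\lesssim k3^k\log(1/\varepsilon)$.*

*(b) If $N_{MR}(1/2)\le k$, then $N_{CG}(\varepsilon)\lesssim k3^k\log(1/\varepsilon)$.*

*Proof.* Replacing a factor $1-\zeta\lambda$ by $1-(\operatorname{Re}\zeta)\lambda$ does not increase its modulus on $\mathbb R$. We may therefore use residual polynomials with real roots. On a positive set, we may also delete factors with negative roots.

Let $F$ have degree at most $2k$ and real roots, all at distance more than $6k$ from a real point $u$. Comparing factors shows that, for real $u'$,

$$|u-u'|\le1\ \text{ and }\ |F(u')|\le\tfrac12\quad\Longrightarrow\quad|F(u)|\le\tfrac12\big(1+\tfrac1{5k}\big)^{2k}<\tfrac34 . \tag{5.2}$$

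In (a), let $q$ be a residual polynomial of degree at most $k$ with $|q|\le1/2$ on $\Lambda(S)$. Under the first hypothesis, replace $k$ by $k+1$ and let $q$ vanish on $\Lambda(S)\cup\{1\}$. By Lemma 3.1, every $|\lambda|$ with $\lambda\in\Lambda(K)$, including $\lambda=-1$, is then within distance one of a point where $F(u)=q(u^2)$ has modulus at most $1/2$. Put $\Sigma=\{\lambda^2:\lambda\in\Lambda(K)\}$, so that $N_{MR}(\varepsilon)\le2N(\Sigma,\varepsilon)$.

In (b), let $F$ be a residual polynomial of degree at most $k$ with $|F|\le1/2$ on $\Lambda(K)$. Define $q$ by $q(u^2)=F(u)F(-u)$, and put $\Sigma=\Lambda(S)$. Both $\theta_i$ and $-\theta_i$ are within distance one of $\Lambda(K)$.

In both cases $\Sigma\subset[1/4,\infty)$, and $q$ has at most $k$ roots $0<r_1\le r_2\le\cdots$. Put $\tau=(60k)^2$. By (5.2), each $s\in\Sigma$ satisfies

$$|q(s)|\le\tfrac34\qquad\text{or}\qquad|\sqrt s-\sqrt{r_i}|\le\tfrac1{10}\sqrt\tau\ \text{ for some }i. \tag{5.3}$$

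Define

$$\Phi=\prod_i\phi_i^{\,3^{i-1}},\qquad\phi_i(s)=1-\frac{s}{\max\{r_i,\tau\}} .$$

Its degree is at most $3^k$. We bound $|\Phi(s)|$ for $s\in\Sigma$ in three cases.

*Case 1: $s<\tau$.* All factors lie in $(0,1)$. If $r_1\le4\tau$, then $\Phi(s)\le1-1/(16\tau)$. Otherwise no root was moved and the second alternative in (5.3) fails, so $\Phi(s)\le q(s)\le3/4$.

*Case 2: $s\ge\tau$ and $|q(s)|\le3/4$.* For $s\ge\tau$ we have $|\phi_i(s)|\le|1-s/r_i|$, so $\prod_i|\phi_i(s)|\le3/4$. The indices with $|\phi_i(s)|>1$ form an initial segment. Let $j$ be the first index after that segment. Since the exponents increase,

$$|\Phi(s)|\le\Big(\prod_i|\phi_i(s)|\Big)^{3^{j-1}}\le\tfrac34 .$$

*Case 3: $s\ge\tau$ and the second alternative holds for $i$.* Then $\sqrt{r_i}\ge0.9\sqrt s$, and $|\phi_i(s)|\le|1-s/r_i|\le\frac14\sqrt{\tau/s}$. Later factors have modulus at most one. Earlier factors have modulus at most $s/\tau$, and their exponents sum to at most $3^{i-1}/2$. Thus $|\Phi(s)|\le1/4$.

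Now apply (5.1). ∎

### 5.2 The base $\sqrt2$

When MINRES terminates exactly, Lemma 3.2 lowers the base in Theorem 5.1(b) from $3$ to $\sqrt2$.

**Theorem 5.2.** *If $k_{MR}\le k$, then $N_{CG}(\varepsilon)\lesssim k2^{k/2}\log(1/\varepsilon)$.*

*Proof.* Let $\tau\ge(100k)^2$ be a number to be fixed below.

*Step 1: grouping the eigenvalues.* Cut the list $\theta_1,\dots,\theta_m$ wherever $\theta_{i+1}>(1+1/(10k))\theta_i$. The *eigenvalues of a group* are the distinct numbers $\lambda_i^+$ and $-\lambda_i^-$ attached to its members. Call a group *high* if its largest member $\bar\theta$ exceeds $\sqrt\tau$.

A high group consists of at most $k$ runs on which $\lambda_i^+$ is constant. By (3.2), each run has diameter at most one. The group therefore has diameter at most $k+\bar\theta/10$, so it lies in $[0.8\bar\theta,\bar\theta]$.

Its distance from every other group is at least $\bar\theta/(14k)$. Hence the moduli of the eigenvalues of other groups are at distance at least

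$$\Gamma_0:=\bar\theta/(20k)\ge5$$

from each of its members. In particular, different high groups have disjoint sets of eigenvalues.

*Step 2: a polynomial for each high group.* Suppose the group has $\ell$ eigenvalues, of which $j\ge1$ have the less frequent sign. We construct a residual polynomial $q$ of degree $d$, and an exponent $\gamma$, such that

$$|q(s)|\le(C_1k/s)^\gamma\qquad\text{for every }s=\theta_i^2\text{ in the group}. \tag{5.4}$$

Here $C_1$ is absolute, and does not depend on $\tau$. Each root will be a product of two moduli of eigenvalues of the group, and so will be at least $\bar\theta^2/2$. Each linear factor thus has modulus at most one on $[0,\bar\theta^2]$.

(i) *Suppose that $\ell\in\{2,3\}$.* Some eigenvalue $\alpha$ is the only one of its sign. Let $q(s)=\prod_{\alpha'}(1-s/|\alpha\alpha'|)$, where the product runs over the other $\ell-1$ eigenvalues.

By (3.2), all members of the group and all moduli of its eigenvalues are within distance two of $|\alpha|$. Each factor is therefore $O(s^{-1/2})$. Lemma 3.2 with $\Gamma=\Gamma_0$ shows that one factor is $O(k/s)$, since the eigenvalue it supplies must belong to this group. So (5.4) holds with $(d,\gamma)=(\ell-1,\ell/2)$.

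(ii) *Suppose that $\ell=4$ and $j=2$.* Write the eigenvalues as $\alpha_1,\alpha_2,-\alpha_1',-\alpha_2'$, with $0<\alpha_1<\alpha_2$ and $0<\alpha_1'<\alpha_2'$. Applying (3.2) to the first and last members gives $|\alpha_l-\alpha_l'|\le2$ for $l=1,2$. Put

$$\Delta=\alpha_2-\alpha_1,\qquad q(s)=\prod_{l=1}^2\Big(1-\frac s{\alpha_l\alpha_l'}\Big).$$

Each factor is $O((1+\Delta)/\sqrt s)$. If $\Delta\le6$, this already gives $|q(s)|\lesssim1/s$.

If $\Delta>6$, let $\lambda_i^+=\alpha_l$, and apply Lemma 3.2 with $\xi=\theta_i$ and $\Gamma=\min\{\Delta-1,\Gamma_0\}$. The lemma must supply $-\alpha_l'$, because the other negative eigenvalue is at distance at least $\Delta-3>2$ from $-\theta_i$. Factor $l$ is therefore $O(1/(\Gamma\sqrt s))$. Since $\Delta/\Gamma\le20k$, we obtain $|q(s)|\lesssim k/s$. In both situations (5.4) holds with $(d,\gamma)=(2,1)$.

(iii) *In all other cases,* let $q(s)=\prod_\alpha(1-s/\alpha^2)$, where the product runs over the $j$ eigenvalues of the less frequent sign. By (3.2), one factor is $O(s^{-1/2})$. So (5.4) holds with $(d,\gamma)=(j,1/2)$.

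*Step 3: combining the groups.* Fix $\tau=\max\{(100k)^2,4C_1k\}$. Start from $(1-s/\tau)^3$, and process the high groups in increasing order. If the current degree is $d_0$, multiply by $q^{\lceil d_0/\gamma\rceil}$ for the next group. Call the final product $\Phi$.

For $1\le s\le\tau$, we have $|\Phi(s)|\le1-1/\tau$. Any $s\in\Lambda(S)$ above $\tau$ belongs to a high group. The $d_0$ linear factors preceding that group have modulus at most $2s/\tau$ each, and those following it have modulus at most one. By (5.4),

$$|\Phi(s)|\le(2s/\tau)^{d_0}(C_1k/s)^{d_0}\le\tfrac12 .$$

Since $d_0\ge3$, a group multiplies the degree by at most the following factor.

| Number of eigenvalues $\ell$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|
| Factor | $2$ | $25/9$ | $3$ | $1+2\lfloor\ell/2\rfloor$ |

Each factor is at most $2^{\ell/2}$, and the numbers $\ell$ sum to at most $k$. Hence $\deg\Phi\le3\cdot2^{k/2}$, and (5.1) completes the proof. ∎

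### 5.3 Bounded condition number

We now show that the trade-off in Theorem 4.5 is optimal, up to the constant in the exponent. We use the following result of Christiansen, Simon and Zinchenko [11, (1.5) and (1.8)]. If $\Sigma\subset\mathbb R\setminus\{0\}$ is a finite union of nondegenerate compact intervals, then

$$e_t(\Sigma)\le2\exp\big(W-t\,g(0)\big). \tag{5.5}$$

Here $g$ is the Green function of the complement of $\Sigma$ with pole at infinity. The Parreau–Widom constant $W$ is the sum of the maxima of the Green function with pole at zero over the gaps of $\Sigma$. The gap through infinity is included, and the gap containing zero is omitted.

The scale-by-scale argument below is in the spirit of Benedicks' study of positive harmonic functions on slit domains [12].

**Theorem 5.3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\beta\ge e^4$, $S\preceq\beta I$, $k\ge\log^2\beta$ and $\min\{k_{CG},k_{MR}\}\le k$. Then*

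$$\max\{N_{CG}(\varepsilon),N_{MR}(\varepsilon)\}\lesssim\sqrt\beta\,\exp\Big(-\frac{c_0\log^3\beta}k\Big)\log\frac1\varepsilon .$$

*Proof.* Put $L=\log\beta$ and $Y=\sqrt\beta+2$. We will take $c_0\le1/2$. By (3.3), we may assume that $k\le L^3$ and that $\beta$ exceeds a large absolute constant.

By (3.2), there are at most $k$ points $t_j\in(0,\sqrt\beta]$ such that every $\theta_i$ and every $\lambda_i^\pm$ is within distance two of one of them. Let

$$\Sigma=\Big\{u\in\mathbb R:\ |u|\ge\tfrac12,\ \text{and either }|u|\le\sqrt Y\text{ or }\big||u|-t_j\big|\le2\text{ for some }j\Big\}.$$

This symmetric subset of $[-Y,Y]$ contains $\Lambda(K)$ and every $\theta_i$. Its optimal residual polynomials can be taken even, so both iteration counts are at most $N(\Sigma,\varepsilon)$.

At most $2k+1$ gaps contribute to $W$, and they lie in $|u|\ge\sqrt Y$. Compare $\Sigma$ with its subset $\{1/2\le|u|\le\sqrt Y\}$, and apply the map $u\mapsto1/u$. On these gaps, the Green function with pole at zero is then at most

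$$\tfrac12\log\frac{2+Y^{-1/2}}{2-Y^{-1/2}}\le Y^{-1/2}.$$

Thus $W\le1$. By (5.5), it remains to prove that

$$g(0)\gtrsim Y^{-1}\exp(c_0L^3/k). \tag{5.6}$$

In each half-plane, $g$ is the Poisson integral of its values on $\mathbb R$. Hence the function

$$\chi(r):=\frac{g(ir)}r=\frac1\pi\int_{\mathbb R}\frac{g(u)}{u^2+r^2}\,du$$

is decreasing. Comparing kernels gives

$$g(\zeta)\ge\tfrac1{18}|\operatorname{Im}\zeta|\,\chi(r)\quad\text{for }|\zeta|\le3r,\qquad\quad\chi(r)-\chi(2r)\gtrsim r^{-2}\int_r^{2r}g(u)\,du. \tag{5.7}$$

Comparison with $[-Y,Y]$ gives $\chi(Y)\gtrsim1/Y$. Harnack's inequality in $|\zeta|<1/2$ gives $g(0)\gtrsim\chi(1/4)$.

There are at least $L/4$ powers of two $r$ in $[4\sqrt Y,Y/2]$. Each $t_j$ lies in $[r/4,4r]$ for at most five of them. So for at least $L/8$ of these values of $r$, the interval $[r/4,4r]$ contains at most $40k/L$ of the points $t_j$.

Fix such an $r$, and put $\varrho=c_2rL^2/k$, where $c_2\le1/4$ is a small absolute constant. Then $\varrho\le r/4$, and $\log\varrho\ge L/5$ for large $\beta$. For $u\in[r,2r]$, consider the disc $B=\{|\zeta-u|<\varrho\}$.

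Let $h_u$ be harmonic in $B$ with boundary values $|\operatorname{Im}\zeta|/\varrho$. Then $h_u\le1$ and $h_u(u)=2/\pi$. Define also

$$v_u(\zeta)=\frac1{\log\varrho}\sum_{j:\,|t_j-u|\le2\varrho}\log\frac{3\varrho}{|\zeta-t_j|}.$$

This function is superharmonic, is nonnegative on $\overline B$, and is at least one on $\Sigma\cap\overline B$.

By (5.7), the inequality $g\ge\frac1{18}\varrho\chi(r)(h_u-v_u)$ holds on $\partial B$. It also holds on $\Sigma\cap B$, where the right-hand side is nonpositive. The maximum principle extends it to all of $B$, so

$$g(u)\ge\tfrac1{18}\varrho\,\chi(r)\big(2/\pi-v_u(u)\big).$$

Averaging the last term over $u$ gives

$$\frac1r\int_r^{2r}v_u(u)\,du\le\frac{40k}{rL\log\varrho}\int_{-2\varrho}^{2\varrho}\log\frac{3\varrho}{|t|}\,dt\lesssim\frac{k\varrho}{rL^2}=c_2 .$$

Choose $c_2$ so that this average is at most $1/\pi$. Then $\int_r^{2r}g\gtrsim r\varrho\chi(r)$, and (5.7) yields

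$$\chi(2r)\le(1-c_3L^2/k)\,\chi(r)$$

for an absolute constant $c_3>0$. Multiplying over the selected values of $r$, and using monotonicity elsewhere, gives $\chi(1/4)\ge\exp(c_3L^3/(8k))\,\chi(Y)$. This proves (5.6). ∎

**Remark 7.** Suppose that, along a family with $\beta\to\infty$, one method needs $\Omega(\sqrt\beta\log(1/\varepsilon))$ steps. Theorem 5.3 then forces the other to take $\Omega(\log^3\beta)$ steps to terminate. This matches Remark 4.

## 6 Concluding Remarks

We have determined how far apart the iteration counts of the two solvers of [1] can be, for linear and separable quadratic programs. With regularization and partial dropping together, the matrix $D$ need not be a multiple of the identity, and either method can be exponentially faster than the other. The optimal bases are $3$ and $\sqrt2$, with a factor $O(k)$ remaining between the upper and lower bounds.

These are worst-case results in exact arithmetic. The linear programs are artificial and degenerate, they depend on the tolerance, and we do not claim that finite termination survives rounding. The results are therefore consistent with the experiments in [1]. They show that a guarantee resembling the observed factor of three needs assumptions beyond sparsity, centrality and $\delta=\rho=\mu$.

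## References

1. Bergamaschi L, Gondzio J, Martínez Á, Pearson JW, Pougkakiotis S. A new preconditioning approach for an interior point-proximal method of multipliers for linear and convex quadratic programming. Numer Linear Algebra Appl. 2021;28:e2361. arXiv:1912.10064.
2. Fischer B, Ramage A, Silvester DJ, Wathen AJ. Minimum residual methods for augmented systems. BIT. 1998;38:527–543.
3. Orban D, Arioli M. Iterative Solution of Symmetric Quasi-Definite Linear Systems. Philadelphia: SIAM; 2017.
4. Southworth BS, Sivas AA, Rhebergen S. On fixed-point, Krylov, and 2×2 block preconditioners for nonsymmetric problems. arXiv:1911.02664.
5. Southworth BS, Olivier S. A note on 2×2 block-diagonal preconditioning. arXiv:2001.00711.
6. Greenbaum A. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. Linear Algebra Appl. 1989;113:7–63.
7. Musco C, Musco C, Sidford A. Stability of the Lanczos method for matrix function approximation. Proc. SODA; 2018. arXiv:1708.07788.
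8. Driscoll TA, Toh KC, Trefethen LN. From potential theory to matrix iterations in six steps. SIAM Rev. 1998;40:547–578.
9. Greenbaum A. Comparison of splittings used with the conjugate gradient algorithm. Numer Math. 1979;33:181–194.
10. Greenbaum A, Gurvits L. Max-min properties of matrix factor norms. SIAM J Sci Comput. 1994;15:348–358.
11. Christiansen JS, Simon B, Zinchenko M. Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669.
12. Benedicks M. Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$. Ark Mat. 1980;18:53–72.
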